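\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dep}{\mathrm{dep}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Counting patterns of dependent and independent strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study which patterns of dependency can occur among $n$-bit strings
$x_1,\ldots,x_t$, and how many there are. The dependency of a set
$S\subseteq[t]$ is $\sum_{i\in S}C(x_i)-C(x_S)$, where $C(x_S)$ is the joint
Kolmogorov complexity of the strings indexed by $S$. The profile of the tuple
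is the vector of all the numbers $C(x_S)/n$. We fix $t$ and let $n$ grow;
complexities are specified up to $O(\log n)$, with constants depending on $t$.
The results are as follows.
\begin{itemize}
\item For every $r\ge2$ and every family $\cH$ of $r$-element subsets of $[t]$,
there are strings for which the sets in $\cH$ have dependency $n/4$ and all
other sets of size at most $r$ have dependency $0$. The constant $1/4$ depends
on neither $r$ nor $t$. The best constant valid for all $t$ is $1/2$ if $r=2$,
and at most $5/11$ if $r\ge3$.
\item As $t\to\infty$, the vectors allowed by the Shannon inequalities have
volume $\big((1+o(1))/\sqrt{2\pi et}\,\big)^{2^t}$. The fraction of this volume
occupied by limits of profiles is between $(1/2-o(1))^{2^t}$ and
$(10/11+o(1))^{2^t}$. The same holds for limits of entropy vectors.
\item For almost every graph on $t$ vertices and every $\alpha\le n/2$, there
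are $2^{tn-(2t-4)\alpha\pm O(\log n)}$ tuples with dependency at least $\alpha$
on the edges and $0$ on the non-edges.
\item Every $k$-uniform access structure has a perfect secret sharing scheme
whose shares are four times as long as the secret, for secrets of length doubly
exponential in the number of parties.
\end{itemize}
\end{abstract}

\section{Introduction}

Many mathematical notions come with a short list of evident laws, and one then
wants to know how much of what the laws permit really occurs. The answers vary.
Every finite table of distances that obeys the metric axioms is realized in a
normed space. On the other hand, linear independence obeys the matroid axioms,
and almost no matroid is realized by vectors~\cite{nel}.

This paper asks the question for dependency among strings. Zimand~\cite{zim}
counted the strings that share $\alpha$ bits of information with a given
string, and proved that dependency is unavoidable in large sets: a pairwise or
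mutually $\alpha$-independent family of $n$-bit strings has at most
$\mathrm{poly}(n)2^\alpha$ members. Chang, Lyuu, Ti and Shen~\cite{clts}
obtained related bounds for $k$-wise independence. In those results all the
subfamilies under consideration are required to be independent. We require some
to be independent and others to be strongly dependent.

Let $x_1,\ldots,x_t$ be $n$-bit strings. The \emph{dependency} of
$S\subseteq[t]$ is $\dep(S)=\sum_{i\in S}C(x_i)-C(x_S)$. We regard $t$ as fixed
and $n$ as large.\footnote{In this section we omit terms $O(\log n)$. Their
constants depend on $t$, and the main construction is meaningful only when $n$
is at least doubly exponential in $t$.} Suppose that each $r$-element set is
labelled ``dependent'' or ``independent'' in an arbitrary way. One string may
then have to take part in exponentially many dependencies and to stay out of
exponentially many others. We show that every labelling is nevertheless
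realized, with dependency $n/4$ on the sets of the first kind and $0$ on those
of the second. For pairs we can have $n/2$, which is optimal. This was known for
$K_{3,3}$ by work of Hutter~\cite{hut} and for complete bipartite graphs by work
of Hou~\cite{hou}. We also count the tuples that realize a labelling. The whole
pattern costs at most $4\alpha$ bits per string, however many sets are required
to have dependency $\alpha$. For almost all graphs we find the exact cost.

Next we count the patterns themselves. The $2^t-1$ complexities $C(x_S)$ obey
the same linear inequalities as Shannon entropies~\cite{hrsv}. The evident ones
are monotonicity and submodularity, called the Shannon inequalities. Zhang and
Yeung~\cite{zy} found a further one, and Mat\'u\v{s}~\cite{mat} proved that no
finite list is complete, already for $t=4$. No description of the realizable
region is known for any $t\ge4$. We determine the order of the logarithm of its
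relative volume: it occupies a fraction $2^{-\Theta(2^t)}$ of the region allowed
by the Shannon inequalities. Thus almost no allowed vector is realizable. And
yet all the other information inequalities together, known and unknown, remove
at most a factor $2+o(1)$ per dimension.

The main new ingredient is the construction. The obvious approach gives each
dependent set its own block of $\alpha$ bits in each of its strings, and makes
these blocks add up to zero. In the worst case it reaches only
$\alpha=n/\binom{t-1}{r-1}$. The closest earlier work that does better is in
secret sharing. Applebaum and Arkis~\cite{aa} showed that conditional disclosure
of very long secrets has constant rate. Their protocols concern the partite
situation, in which a set consists of one element from each of $k$ groups.
Reducing arbitrary $k$-element sets to that situation gives schemes for
$k$-uniform access structures in which the ratio of share length to secret
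length is exponential in $k$~\cite{aa}. Applebaum, Beimel, Farr\`as, Nir and
Peter~\cite{abfnp} lowered the ratio to $O(k^2)$. We know of no earlier bound by
an absolute constant.

We avoid the reduction altogether. The idea of~\cite{aa} can be expressed by
subspaces: there are subspaces $U_S$, one for each set $S$, and a further
subspace can meet any chosen ones in half their dimension while missing the
others. Moreover, $U_S$ is the image of one fixed subspace under a product
$\prod_{i\in S}A_i$ of commuting operators. We use these operators as the
\emph{evaluation points} in Shamir's polynomial scheme~\cite{sha}. If a
polynomial of degree $r$ vanishes at $r$ of them, then by Vieta's formula their
product carries its leading coefficient to its constant coefficient, up to sign.
Restricting just these two coefficients therefore controls all $\binom tr$ sets
at once. The construction also gives secret sharing with ratio $4$ for every $k$.

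The upper bounds on volume use the entropy method, in the spirit of Kahn's work
on Dedekind's problem~\cite{kahn}. We reveal coordinates in random order, as
in~\cite{rad}, and use the principle that revealing a few random coordinates
makes the others nearly independent~\cite{mon,rt}.

\section{Preliminaries}

We write $[t]=\{1,\ldots,t\}$, and $\binom{[t]}r$ for the family of its
$r$-element subsets, or $r$-sets. We abbreviate $T\cup\{i,j\}$ to $Tij$, and
write $S-i$ and $S+j$ for the removal and the addition of an element. The base
of $\log$ is $2$. By $C(x)$ and $C(x\mid y)$ we denote plain Kolmogorov
complexity, and $x_S$ is the tuple $(x_i)_{i\in S}$. In statements about strings,
$n$ is sufficiently large and the constants in $O(\cdot)$ may depend on $t$.
Up to $O(1)$, the condition $\dep(S)\le\alpha$ is mutual $\alpha$-independence
in the sense of~\cite{zim}.

If $h(S)$ is the joint entropy of the random variables indexed by $S$, then $h$
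is monotone and, for distinct $i,j,k,l\notin T$,
\begin{equation}\label{e:sub}
h(Ti)+h(Tj)\ \ge\ h(T)+h(Tij),
\end{equation}
\begin{equation}\label{e:zy}
\begin{split}
&3h(Tij)+3h(Tik)+3h(Tjk)+h(Til)+h(Tjl)\\
&\qquad\ge\ 2h(Ti)+2h(Tj)+h(Tk)+h(Tkl)+4h(Tijk)+h(Tijl).
\end{split}
\end{equation}
Inequality~(\ref{e:zy}) is the Zhang--Yeung inequality~\cite{zy}
\[
2I(\xi_1;\xi_2)\le I(\xi_3;\xi_4)+I(\xi_3;\xi_1,\xi_2)
+3I(\xi_1;\xi_2\mid\xi_3)+I(\xi_1;\xi_2\mid\xi_4),
\]
applied to the four tuples indexed by $Ti,Tj,Tk,Tl$. Every linear inequality
valid for entropies is valid for $h(S)=C(x_S)$ up to $O(\log n)$~\cite{hrsv}.
Each element has the same total coefficient on the two sides of~(\ref{e:sub}),
and likewise of~(\ref{e:zy}). Hence $\dep$ satisfies both inequalities in the
reverse direction, up to $O(\log n)$. By symmetry of information~\cite{zl}, for
$v\notin S$,
\begin{equation}\label{e:soi}
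\dep(S+v)=\dep(S)+C(x_v)-C(x_v\mid x_S)\pm O(\log n).
\end{equation}

\begin{definition}
Consider vectors $h$ indexed by the nonempty subsets of $[t]$, with the
convention $h(\emptyset)=0$.
\begin{itemize}
\item[(a)] $\cP_t$ is the set of monotone $h$ that satisfy~(\ref{e:sub}) and
have $h(\{i\})\le1$ for all $i$.
\item[(b)] $\cZ_t$ is the set of $h\in\cP_t$ that also satisfy~(\ref{e:zy}).
\item[(c)] $\cK_t$ is the set of limits of profiles $(C(x_S)/n)_S$, along
sequences of tuples of $n$-bit strings with $n\to\infty$.
\end{itemize}
\end{definition}
These sets are compact, and $\cK_t\subseteq\cZ_t\subseteq\cP_t$. For
$h\in\cP_t$ let $\mu_r$ be the average of $h$ over the $r$-sets, and put
$\lambda_r(h)=2\mu_r-\mu_{r-1}-\mu_{r+1}$. Averaging~(\ref{e:sub}) and
telescoping, we get
\begin{equation}\label{e:lambda}
\lambda_r(h)\ge0,\qquad
\sum_{r=1}^{t-1}\lambda_r(h)=\mu_1-(\mu_t-\mu_{t-1})\le1 .
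\end{equation}

\begin{definition}
A linear system consists of linear maps $X_i:L\to\F^m$, $i\in[t]$, where $L$ is
a finite-dimensional space over a finite field $\F$. Its rank function is
$\rho(S)=\rank(X_S)/m$, where $X_S=(X_i)_{i\in S}$.
\end{definition}
For example, $|S|$ and $\min(|S|,1)$ are rank functions. The passage from linear
systems to strings is standard, and its proof is in the appendix.

\begin{lemma}\label{l:transfer}
Fix linear systems with rank functions $\rho_1,\ldots,\rho_J$. Let
$f=\sum_j\beta_j\rho_j$, where $\beta_j\ge0$ and $\sum_j\beta_j\le n$. Then at
least $\max(1,2^{f([t])-O(1)})$ tuples of $n$-bit strings satisfy
$C(x_S)=f(S)\pm O(\log n)$ for all $S$. The constants depend only on the systems.
\end{lemma}

\section{Strings with prescribed dependencies}

Fix $1\le r\le t$, a family $\cH\subseteq\binom{[t]}r$, and a prime field $\F$
with more than $2t$ elements. We begin with the subspaces mentioned in the
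Introduction, which are a geometric form of the amortization idea of~\cite{aa}.

Let $W$ be the vector space over $\F$ with one basis vector $e_g$ for each
function $g:2^{[t]}\to\mathbb{Z}_2$. Its dimension is $m=2^{2^t}$. Let
$\mathbf 1_S$ be the function that equals $1$ at the single argument $S$ and $0$
elsewhere. Let $\chi(g)\in\mathbb{Z}_2$ be the sum of $g(T)$ over all
$T\subseteq[t]$ with $T\notin\cH$. Define
\[
U_S=\spn\{e_g+e_{g+\mathbf 1_S}\mid g\},\qquad
V=\spn\{e_g\mid\chi(g)=0\}.
\]
Finally, let $\sigma_S$ be the linear map that sends $e_g$ to $e_{g'}$, where
$g'(T)=g(T\triangle S)$. Then $\sigma_S\sigma_T=\sigma_{S\triangle T}$ and
$\sigma_SU_\emptyset=U_S$.

\begin{lemma}\label{l:gadget}
The spaces $U_S$ and $V$ have dimension $m/2$. The space $U_S\cap V$ has
dimension $m/4$ if $S\in\cH$, and is zero otherwise.
\end{lemma}
\begin{proof}
Since $\emptyset\notin\cH$, the linear form $\chi$ is nonzero, so it vanishes on
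half of the functions. The functions split into $m/2$ pairs
$\{g,g+\mathbf 1_S\}$, and $U_S$ consists of the vectors whose two coordinates
agree in every pair. Thus $\dim(U_S\cap V)$ is the number of pairs on which
$\chi$ is identically zero. If $S\in\cH$, then $\chi$ is constant on each pair,
and this number is $m/4$. If $S\notin\cH$, then $\chi$ takes both values on each
pair.~\qed
\end{proof}

We now arrange that the kernel of $X_S$ is a copy of $U_S\cap V$, for all
$r$-sets $S$ simultaneously.

\begin{lemma}\label{l:main}
There are linear maps $X_1,\ldots,X_t:L\to W$, with $\dim L=rm$, whose rank
function is
\[
\rho_{r,\cH}(S)=
\begin{cases}
r-1/4&\mbox{if }S\in\cH,\\
\min(|S|,r)&\mbox{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Put $A_i=i\cdot\sigma_{\{i\}}$, where $i$ is read as an element of $\F$. These
operators commute and are invertible. For $i\ne j$ the operator $A_i-A_j$ is
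invertible too, because $(A_i-A_j)(A_i+A_j)$ is the nonzero scalar $i^2-j^2$.

Let $L$ be the following space of polynomials with coefficients in $W$:
\[
L=\{P(z)=v_0+v_1z+\cdots+v_rz^r\mid v_0\in V,\ v_r\in U_\emptyset\}.
\]
Its dimension is $m/2+(r-1)m+m/2=rm$. Define
\[
X_i(P)=P(A_i)=\sum_{j=0}^rA_i^jv_j .
\]

Suppose first that $|S|<r$. Given vectors $y_i\in W$, $i\in S$, consider
\[
P(z)=\sum_{i\in S}\Big(zA_i^{-1}\prod_{j\in S-i}(z-A_j)(A_i-A_j)^{-1}\Big)y_i .
\]
This polynomial has degree less than $r$ and constant term zero, so it is in
$L$. It satisfies $P(A_i)=y_i$ for $i\in S$. Hence $X_S$ is onto and has rank
$|S|m$.

Suppose now that $|S|\ge r$. If $P(A_i)=0$, division with remainder gives
$P=(z-A_i)P'$. Since the operators commute, $P(A_j)=(A_j-A_i)P'(A_j)$, so for
$j\ne i$ the polynomial $P$ vanishes at $A_j$ exactly when $P'$ does. By
induction, $P$ vanishes at all $A_i$, $i\in S$, if and only if
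\[
P(z)=\Big(\prod_{i\in S}(z-A_i)\Big)Q(z)
\]
for some polynomial $Q$ with coefficients in $W$. If $|S|>r$, comparison of
degrees gives $P=0$, and $X_S$ has rank $rm$. If $|S|=r$, then $Q$ is a constant
$w\in W$, and the extreme coefficients of $P$ are
\[
v_r=w,\qquad v_0=(-1)^r\Big(\prod_{i\in S}i\Big)\sigma_Sw .
\]
The scalar factor is nonzero. So $P\in L$ if and only if $w\in U_\emptyset$ and
$\sigma_Sw\in V$, that is, $\sigma_Sw\in U_S\cap V$. Therefore
$\rank(X_S)=rm-\dim(U_S\cap V)$, and Lemma~\ref{l:gadget} finishes the
proof.~\qed
\end{proof}

Giving $n_r$ bits of each string to the sets of size $r$, we can adjust all
$2^t-1$ complexities independently.

\begin{theorem}\label{t:main}
Let $n_1,\ldots,n_t\ge0$ have sum at most $n$. For each nonempty
$S\subseteq[t]$ choose any $\delta(S)$ with $0\le\delta(S)\le n_{|S|}/4$. Then
there are $n$-bit strings $x_1,\ldots,x_t$ such that, for all nonempty $S$,
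\[
C(x_S)=\sum_{r=1}^tn_r\min(|S|,r)-\delta(S)\pm O(\log n).
\]
\end{theorem}
\begin{proof}
The restriction of $\delta$ to the $r$-sets is a point of the cube
$[0,n_r/4]^{\binom tr}$. The vertices of this cube correspond to the families
$\cH\subseteq\binom{[t]}r$. Write the point as a convex combination of vertices,
with weights $\theta_{r,\cH}$, and apply Lemma~\ref{l:transfer} to
$f=\sum_{r,\cH}n_r\theta_{r,\cH}\,\rho_{r,\cH}$.~\qed
\end{proof}

The case $n_r=n$ gives the first result announced in the abstract.

\begin{corollary}\label{c:hyper}
For every $2\le r\le t$ and $\cH\subseteq\binom{[t]}r$ there are $n$-bit strings
of complexity $n-O(\log n)$ such that $\dep(S)=n/4\pm O(\log n)$ for $S\in\cH$,
and $\dep(S)=O(\log n)$ for all other $S$ with $|S|\le r$.
\end{corollary}

In particular, every two-colouring of the $r$-sets is a colouring by dependency.
So the number of strings needed to guarantee $s$ of them whose $r$-sets are all
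above, or all below, a threshold such as $n/8$ is, for large $n$, exactly the
hypergraph Ramsey number.

In Theorem~\ref{t:main} the widths of the intervals, summed over the sizes $r$,
can reach $n/4$. This is within a factor of two of what the Shannon inequalities
allow, wherever the intervals are placed.

\begin{proposition}
If the box $\prod_S[u(S)-w_{|S|},\,u(S)]$, with all $w_r\ge0$, is contained in
$\cP_t$, then $w_1+\cdots+w_{t-1}\le1/2$.
\end{proposition}
\begin{proof}
Apply~(\ref{e:sub}), with $|T|=r-1$, at a corner of the box where the terms on
the left are minimal and those on the right are maximal. Averaging over $T,i,j$
gives $2w_r\le\lambda_r(u)$. Now use~(\ref{e:lambda}).~\qed
\end{proof}

\section{Tuples with a given pattern}

In this section $2\le r<t$, $\cH\subseteq\binom{[t]}r$ and $\alpha\ge0$. We fix
any sufficiently large constant $c=c(t)$.

\begin{definition}
A tuple of $n$-bit strings has pattern $(\cH,\alpha)$ if
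$\dep(S)\ge\alpha-c\log n$ for all $S\in\cH$, and $\dep(S)\le c\log n$ for all
other $S$ with $|S|\le r$. The number of such tuples is $N(\cH,\alpha)$.
\end{definition}

A single dependency of $\alpha$ bits has probability about $2^{-\alpha}$, which
suggests that $\log N(\cH,\alpha)$ is about $tn-|\cH|\alpha$. We show that the
loss is at most linear in $t$. For graphs we use a sharper construction, based on
the standard representation of a graph by commuting and anticommuting
involutions.

\begin{lemma}\label{l:graph}
For every graph $\cH$ on $[t]$ there is a linear system with $\rho(\{i\})=1$ for
all $i$, with $\rho(\{i,j\})=3/2$ on edges, and with $\rho(S)=2$ for every $S$
that contains a non-edge.
\end{lemma}
\begin{proof}
Let $L$ have basis $e_a$, $a\in\{0,1\}^t$, over the field with three elements.
Let $a^{(i)}$ be $a$ with bit $i$ flipped, and define
\[
\Gamma_ie_a=(-1)^{s_i(a)}e_{a^{(i)}},\qquad
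s_i(a)=\sum_{j<i,\ \{i,j\}\notin\cH}a_j .
\]
Then $\Gamma_i^2=1$. For $j<i$, flipping bit $i$ does not change $s_j$, and
flipping bit $j$ changes the parity of $s_i$ exactly when $\{i,j\}\notin\cH$.
Thus $\Gamma_i$ and $\Gamma_j$ commute on edges and anticommute on non-edges.

Let $X_i=1+\Gamma_i$, regarded as a map onto its image, which has dimension
$m=2^{t-1}$. A vector in $\ker X_i\cap\ker X_j$ is fixed by both
$\Gamma_i\Gamma_j$ and $\Gamma_j\Gamma_i$. For a non-edge it is therefore zero,
and the rank is $\dim L=2m$. For an edge, $L$ is a direct sum of invariant
subspaces with bases $e_a,\Gamma_ie_a,\Gamma_je_a,\Gamma_i\Gamma_je_a$. In each
of them the common kernel is the line spanned by $(1-\Gamma_i)(1-\Gamma_j)e_a$.
So the rank is $3m/2$.~\qed
\end{proof}

\begin{theorem}\label{t:lower}
For every $\cH$ and every $\alpha\le n/4$,
\[
\log N(\cH,\alpha)\ge tn-4(t-r)\alpha-O(1).
\]
If $r=2$ and $\alpha\le n/2$, then $\log N(\cH,\alpha)\ge tn-2(t-2)\alpha-O(1)$.
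\end{theorem}
\begin{proof}
For the first bound apply Lemma~\ref{l:transfer} to
$f(S)=4\alpha\rho_{r,\cH}(S)+(n-4\alpha)|S|$. For a graph that is not complete,
use $f(S)=2\alpha\rho(S)+(n-2\alpha)|S|$ with $\rho$ from Lemma~\ref{l:graph}.
For the complete graph use $f(S)=\alpha\min(|S|,1)+(n-\alpha)|S|$, and note that
$t-1\le2(t-2)$. In each case, for $|S|\le r$, the quantity $n|S|-f(S)$ is
$\alpha$ if $S\in\cH$ and $0$ otherwise. The value $f([t])$ gives the stated
bound.~\qed
\end{proof}

For the bounds in the other direction, say that $v\notin B$ is \emph{attached}
to an $r$-set $B$ if $B\notin\cH$, while $B-i+v$ and $B-j+v$ are in $\cH$ for two
distinct $i,j\in B$. When $r=2$, the next lemma is the argument used in~\cite{zim}
to count the strings that depend on two independent strings.

\begin{lemma}\label{l:attach}
If a tuple has pattern $(\cH,\alpha)$ and $v$ is attached to $B$, then
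$C(x_v\mid x_B)\le n-2\alpha+O(\log n)$.
\end{lemma}
\begin{proof}
Apply the reversed form of~(\ref{e:sub}) with $T=B-i-j+v$. Since $|T|=r-1$, we
obtain $\dep(B+v)\ge2\alpha-O(\log n)$. As $\dep(B)\le c\log n$, the claim
follows from~(\ref{e:soi}).~\qed
\end{proof}

\begin{proposition}\label{p:threshold}
For every $r\ge2$ there is a family $\cH$ such that $N(\cH,\alpha)>0$ implies
$\alpha\le n/2+O(\log n)$. For every $r\ge3$ there is one for which it implies
$\alpha\le5n/11+O(\log n)$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{l:attach}. For the second, take
$|T|=r-2$ and $\cH=\{Tij,Tik,Tjk,Til,Tjl\}$. The reversed form of~(\ref{e:zy})
gives
\[
11\alpha\le4\,\dep(Tijk)+\dep(Tijl)+O(\log n).
\]
Removing an element of $T$ from $Tijk$ or from $Tijl$ leaves an $r$-set outside
$\cH$. By~(\ref{e:soi}), both dependencies on the right are at most
$n+O(\log n)$.~\qed
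\end{proof}

\begin{theorem}
Fix $r\ge2$. For a fraction of the families $\cH\subseteq\binom{[t]}r$ that
tends to $1$ as $t\to\infty$, and for all $\alpha\le n/2$,
\[
N(\cH,\alpha)\le2^{tn-2(t-r)\alpha+O(\log n)} .
\]
In particular, $N(\cH,\alpha)=2^{tn-(2t-4)\alpha\pm O(\log n)}$ for almost all
graphs $\cH$ and all $\alpha\le n/2$.
\end{theorem}
\begin{proof}
It suffices to order $[t]$ so that each element after the first $r$ is attached
to a set of earlier elements. Indeed, by Lemma~\ref{l:attach} each of the last
$t-r$ strings then has at most $2^{n-2\alpha+O(\log n)}$ possible values, given
the earlier strings.

Choose $\cH$ uniformly at random. For an $r$-set $B$, fix distinct $i,j\in B$,
and let $D_B$ be the set of $v\notin B$ with $B-i+v,B-j+v\in\cH$. Except with
probability $2^{-\Omega(t)}$ we have $|D_B|\ge t/8$. Choose
$\lfloor t/(8r)\rfloor$ disjoint $r$-subsets of $D_B$. So far we have examined
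only sets that meet $B$. Hence an element outside $B\cup D_B$ is attached to
each chosen subset with probability at least $1/8$, independently for different
subsets.

By a union bound, with probability tending to $1$, for every $B$ every element
outside $B\cup D_B$ is attached to a subset of $D_B$. Also, with probability
tending to $1$, some $r$-set $B$ is not in $\cH$. List this $B$ first, then
$D_B$, and then the remaining elements. The statement about graphs now follows
from Theorem~\ref{t:lower}.~\qed
\end{proof}

\section{The number of profiles}

For small $\varepsilon$, the number of cells of an $\varepsilon$-grid that meet
$\cK_t$ is asymptotic to $\vol(\cK_t)\,\varepsilon^{-(2^t-1)}$. Counting profiles
therefore amounts to estimating a volume. In this section $o(1)$ refers to
$t\to\infty$, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{t:volume}
We have $\vol(\cP_t)^{1/2^t}=(1+o(1))/\sqrt{2\pi et}$ and
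\[
\frac12-o(1)\ \le\ \left(\frac{\vol(\cK_t)}{\vol(\cP_t)}\right)^{1/2^t}\ \le\
\frac{10}{11}+o(1).
\]
The same bounds hold if $\cK_t$ is replaced by the set of vectors in $\cP_t$
that are limits of entropy vectors of $t$ finite-valued random variables.
\end{theorem}

Put $q_r=\binom tr2^{-t}$, and let
\[
H_t=-\sum_{r=0}^tq_r\ln q_r=\tfrac12\ln(\pi et/2)+o(1)
\]
be the entropy of the binomial distribution. The lower bounds come from the box
in Theorem~\ref{t:main} with $n_r=q_rn$. For the upper bounds we show that a
random point of $\cP_t$ or $\cZ_t$ behaves locally like a random point of a box.
Once a small fraction of its coordinates is revealed, the coordinates that occur
in a typical instance of~(\ref{e:sub}) or~(\ref{e:zy}) are nearly independent.
They can then be unfavourable all at the same time, so their ranges must fit
into the slack of that instance. The total slack is limited by~(\ref{e:lambda}).

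We use these standard facts (see~\cite[Section 5]{lv}). Marginals and conditional
laws of a log-concave density are log-concave. On the line, a log-concave density
has log-concave tail functions and puts mass at least $1/e$ on each side of its
mean. The following consequence is proved in the appendix. Entropies in this
section are in natural units.

\begin{lemma}\label{l:quantile}
There is a function $g\ge0$, with $g(\theta)\to0$ as $\theta\to0$, such that for
$0<\theta<1/3$ every log-concave density on the line has differential entropy at
most $\ln w+g(\theta)$, where $w$ is the distance between its $\theta$- and
$(1-\theta)$-quantiles.
\end{lemma}

\begin{lemma}\label{l:upper}
Let $(\cB,\kappa)$ be $(\cP_t,1/2)$ or $(\cZ_t,5/11)$. Then
\[
2^{-t}\ln\vol(\cB)\le\ln\kappa-H_t+o(1).
\]
\end{lemma}
\begin{proof}
The set $\cB$ is a convex polytope, invariant under permutations of $[t]$. It has
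nonempty interior by Theorem~\ref{t:main}. Let $h$ be a uniformly random point
of $\cB$, and put $\lambda_r=\lambda_r(\E h)$.

By an \emph{instance} we mean an instance of~(\ref{e:sub}) if $\cB=\cP_t$, and
of~(\ref{e:zy}) if $\cB=\cZ_t$. It is \emph{centred at $r$} if the sets on its
left side have size $r$. Let $(\beta,\gamma)$ be $(1,2)$ or $(5,11)$
respectively, so that $\kappa=\beta/\gamma$. The coefficients on the left sum to
$\gamma$. On the right, the coefficients of the sets of sizes $r-1,r,r+1$ sum to
$\beta,\gamma-2\beta,\beta$. Thus the expected slack of an instance centred at
$r$ is $\beta\lambda_r$.

\smallskip
\emph{Step 1: the chain rule.}
Let $R_p$ be a random family, independent of $h$, that contains each nonempty
subset of $[t]$ independently with probability $p$. Let $\cF_S$ consist of
$R_p\setminus\{S\}$ and the values of $h$ on it. Let $\nu_S$ be the conditional
law of $h(S)$ given $\cF_S$. Almost surely it has a log-concave density on
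$[0,t]$. For $|S|=r$, let $e_r(p)$ be its expected differential entropy. This
number is finite, at most $\ln t$, and nonincreasing in $p$.

Give the sets independent uniform times in $[0,1]$, and apply the chain rule in
the order of these times. We obtain
\[
\ln\vol(\cB)=\sum_{r=1}^t\binom tr\int_0^1e_r(p)\,dp .
\]
Let $\cM$ be the set of integers in $[t/3,2t/3]$, and put
\[
F(p)=\sum_{r\in\cM}q_r\,(e_r(p)-\ln q_r).
\]
The weights $q_r$ outside $\cM$ have an exponentially small sum. Hence
$2^{-t}\ln\vol(\cB)+H_t\le\int_0^1F+o(1)$, and we have to prove
$\int_0^1F\le\ln\kappa+o(1)$. Since $\ln\kappa>-1$, we may assume
$\int_0^1F\ge-1$.

\smallskip
\emph{Step 2: a crude bound.}
Let $|S|=r\in\cM$, and let $\ell_r$ be the expected length of the support of
$\nu_S$. Inequality~(\ref{e:sub}) gives bounds of two kinds:
\[
\begin{array}{ll}
h(S)\le h(S-i)+h(S-j)-h(S-i-j)&\quad(i\ne j,\ i,j\in S),\\[2pt]
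h(S)\ge h(S-i)+h(S+j)-h(S-i+j)&\quad(i\in S,\ j\notin S).
\end{array}
\]
Their expected slacks are $\lambda_{r-1}$ and $\lambda_r$. Of each kind there
are $\lfloor t/6\rfloor$ bounds whose right sides use disjoint triples of sets.
If $R_p$ contains a triple of each kind, choose one of each without looking at
$h$. The length of the support is then at most the sum of the two slacks. Thus
\[
\ell_r\le\lambda_{r-1}+\lambda_r+2t(1-p^3)^{\lfloor t/6\rfloor}.
\]
By~(\ref{e:lambda}), for large $t$ and all $p\ge t^{-1/4}$,
\begin{equation}\label{e:crude}
\sum_{r\in\cM}\ell_r\le3,\qquad
F(p)\le\sum_{r\in\cM}q_r\ln(\ell_r/q_r)\le3 .
\end{equation}
For smaller $p$ we have $F(p)\le\ln t+H_t$. Since $F$ is nonincreasing, it
follows that
\begin{equation}\label{e:int}
\int_0^1F\le3p+(1-p)F(p)+o(1)\qquad\mbox{for }p\ge t^{-1/4}.
\end{equation}
Taking $p=1/2$ gives $F(1/2)\ge-6$ for large $t$. So $F$ drops by at most $9$ on
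$[t^{-1/4},1/2]$.

Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and divide
$[\varepsilon,2\varepsilon]$ into intervals of length $\varepsilon^2$. On one of
them, say $[p,p+\varepsilon^2]$, the drop is at most $9\varepsilon$. We keep this
$p$ from now on. With $\Delta_r=e_r(p)-e_r(p+\varepsilon^2)\ge0$, we have
\begin{equation}\label{e:drop}
\sum_{r\in\cM}q_r\Delta_r\le9\varepsilon .
\end{equation}

\smallskip
\emph{Step 3: near independence.}
Let $\cF$ consist of $R_p$ and the values of $h$ on it. Take an instance centred
at $r$, where $r-1,r+1\in\cM$. Let $\cC$ be the family of the at most $11$ sets
that occur in it. We claim that, for large $t$ and every $S\in\cC$, the Shannon
mutual information satisfies
\begin{equation}\label{e:pin}
I\big(h(S);\,h|_{\cC\setminus\{S\}}\mid\cF\big)\le2\Delta_{|S|}.
\end{equation}
The case $S\in R_p$ contributes zero, so it suffices to prove this with $\cF_S$
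in place of $\cF$. The members of $\cC$ differ from $S$ only within a fixed set of
four elements. Move these to disjoint quadruples by permutations that preserve
$S$. This gives $\lfloor t/12\rfloor$ pairwise disjoint copies of
$\cC\setminus\{S\}$. By symmetry, each copy has the same mutual information with
$h(S)$ given $\cF_S$.

Let $R'$ be a further independent random family, of density $\varepsilon^2$. For
large $t$ it contains a whole copy with probability at least $1/2$. So revealing
$h$ on $R'\setminus\{S\}$ lowers the expected conditional entropy of $h(S)$ by at
least half of that mutual information. The family $R_p\cup R'$ has density at
most $p+\varepsilon^2$, so the decrease is at most $\Delta_{|S|}$. This
proves~(\ref{e:pin}).

Given $\cF$, let $D$ be the Kullback--Leibler divergence of the joint law of
$(h(S))_{S\in\cC}$ from the product of its marginals. By the chain rule
and~(\ref{e:pin}),
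\begin{equation}\label{e:div}
\E D\le2\sum_{S\in\cC}\Delta_{|S|}.
\end{equation}

\smallskip
\emph{Step 4: the ranges fit into the slack.}
Fix $0<\theta<1/3$ and $M\ge1$. Given $\cF$, let $\bar h_S$ be the mean of
$h(S)$, and let $\bar h_S-b_S$ and $\bar h_S+a_S$ be its $\theta$- and
$(1-\theta)$-quantiles. If $S\in R_p$, then $a_S=b_S=0$. Otherwise
$a_S,b_S\ge0$, because $\theta<1/e$.

Write the instance as $\sum_{S\in\cC}c_Sh(S)\ge0$, and let
$\Lambda=\sum_Sc_S\bar h_S$. Then $\Lambda\ge0$ and $\E\Lambda=\beta\lambda_r$.
Call $\cF$ \emph{bad} if
\[
\sum_{c_S>0}c_Sb_S+\sum_{c_S<0}|c_S|a_S>\Lambda .
\]
Under the product of the marginals, with probability at least $\theta^{11}$ we
have $h(S)\le\bar h_S-b_S$ whenever $c_S>0$ and $h(S)\ge\bar h_S+a_S$ whenever
$c_S<0$. If $\cF$ is bad, this event violates the instance, so it has probability
zero under the joint law. In that case $D\ge-\ln(1-\theta^{11})\ge\theta^{11}$.
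By~(\ref{e:div}), the probability that $\cF$ is bad is at most
$2\theta^{-11}\sum_{S\in\cC}\Delta_{|S|}$.

For $|S|=s$ put $\bar a_s=\E\min(a_S,Mq_s)$ and $\bar b_s=\E\min(b_S,Mq_s)$.
Consecutive weights $q_s$ in $\cM$ differ by a factor of at most $2$. Treating
the bad event and its complement separately, we get
\[
\gamma\bar b_r+\beta\bar a_{r-1}+(\gamma-2\beta)\bar a_r+\beta\bar a_{r+1}
\le\beta\lambda_r+O(M\theta^{-11})\sum_{s=r-1}^{r+1}q_s\Delta_s .
\]
Sum over $r$ and divide by $\gamma$. The terms missing at the two ends of $\cM$
are $o(1)$. Using~(\ref{e:lambda}) and~(\ref{e:drop}), we obtain
\begin{equation}\label{e:width}
\sum_{r\in\cM}(\bar a_r+\bar b_r)\le\kappa+O(M\theta^{-11}\varepsilon)+o(1).
\end{equation}

\smallskip
\emph{Step 5: from ranges to entropy.}
Let $|S|=r$, and let $w_S$ be the distance between the two quantiles of $\nu_S$.
The event $S\notin R_p$ is independent of $\nu_S$, and on it $w_S=a_S+b_S$.
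Therefore
\[
\E\min(w_S,Mq_r)\le\frac{\bar a_r+\bar b_r}{1-p},\qquad\E w_S\le\ell_r .
\]
By Lemma~\ref{l:quantile}, $e_r(p)\le\E\ln w_S+g(\theta)$. For all $y>0$,
\[
\ln y\ \le\ \ln\min(y,M)+\frac yM\ \le\
\ln\kappa-1+\frac{\min(y,M)}\kappa+\frac yM .
\]
Apply this to $y=w_S/q_r$, take expectations, and sum over $r\in\cM$ with weights
$q_r$. By~(\ref{e:crude}), (\ref{e:width}) and $p\le2\varepsilon$,
\[
F(p)\le\ln\kappa+g(\theta)+3/M+O(M\theta^{-11}\varepsilon)+o(1).
\]
By~(\ref{e:int}), a bound of the same form holds for $\int_0^1F$. Let
$t\to\infty$, then $\varepsilon\to0$, and finally $M\to\infty$ and
$\theta\to0$.~\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:volume}.}
Let $Q_\kappa$ be the box of all vectors
\[
h(S)=\sum_{r=1}^tq_r\min(|S|,r)-\delta(S),\qquad0\le\delta(S)\le\kappa q_{|S|}.
\]
Its volume is $\prod_{r=1}^t(\kappa q_r)^{\binom tr}$, so
$2^{-t}\ln\vol(Q_\kappa)=\ln\kappa-H_t+o(1)$.

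If the function $\min(|S|,r)$ is lowered by at most $1/2$ on each $r$-set, it
remains monotone and still satisfies~(\ref{e:sub}). Hence
$Q_{1/2}\subseteq\cP_t$. With Lemma~\ref{l:upper} this gives
\[
\vol(\cP_t)^{1/2^t}=(1/2+o(1))\,e^{-H_t}=(1+o(1))/\sqrt{2\pi et}.
\]
By Theorem~\ref{t:main} with $n_r=q_rn$, we have
$Q_{1/4}\subseteq\cK_t\subseteq\cZ_t$. So $\vol(\cK_t)^{1/2^t}$ lies between
$(1/4-o(1))e^{-H_t}$ and $(5/11+o(1))e^{-H_t}$, as required.

The limits of entropy vectors form a closed convex cone (see~\cite{zy}). It
contains the rank function of every linear system, as one sees by applying the
maps to a uniform input, and it satisfies~(\ref{e:zy}). Its intersection with
$\cP_t$ therefore also lies between $Q_{1/4}$ and $\cZ_t$.~\qed

\section{Sharing a secret}

An access structure on $t$ parties is \emph{$k$-uniform} if all sets of more than
$k$ parties are authorized and all sets of fewer than $k$ are not. The $k$-sets
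are labelled arbitrarily. In a \emph{perfect} scheme, the shares of an authorized
set determine the secret, and the distribution of the shares of any other set
does not depend on the secret.

We treat the secret as one more coordinate of a linear system. An authorized
$k$-set then learns a quarter of this coordinate, and we restrict the secret to a
subspace on which that quarter suffices. For this type of passage from partial to
perfect schemes, see~\cite{jk}.

\begin{theorem}
Let $1\le k\le t$, and let $\F$ be a prime field with more than $2^{t+1}$
elements. Every $k$-uniform access structure on $t$ parties has a perfect scheme
with secrets in $\F^{m/4}$ and shares in $\F^m$, where $m=2^{2^{t+1}}$.
\end{theorem}
\begin{proof}
Write $*$ for the element $t+1$. Apply Lemma~\ref{l:main} on $[t+1]$, with
$r=k+1$ and with $\cH$ consisting of the sets $B\cup\{*\}$ for the authorized
$k$-sets $B$. For each such $B$, the space $N_B=X_*(\ker X_B)$ has dimension
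\[
\rank(X_{B\cup\{*\}})-\rank(X_B)=3m/4 .
\]
There is a subspace $\Sigma\subseteq W$ of dimension $m/4$ that meets every $N_B$
only in zero. It can be built one vector at a time, because the fewer than $|\F|$
proper subspaces $\Sigma+N_B$ cannot cover $W$.

The map $X_*$ is onto, since $r\ge2$. To share $s\in\Sigma$, choose $P\in L$
uniformly subject to $X_*(P)=s$, and give $X_i(P)$ to party $i$.

If $B$ is unauthorized, then $X_{B\cup\{*\}}$ is onto, so the shares of $B$ are
uniform for every $s$. If $B$ is an authorized $k$-set, two secrets consistent
with its shares differ by an element of $\Sigma\cap N_B=\{0\}$. Finally, a set $B$
of $k+1$ parties is an $r$-set outside $\cH$. So $X_B$ is injective, and the
shares of $B$ determine $P$.~\qed
\end{proof}

\section{Final remarks}

For pairs, the largest dependency at which every pattern occurs is $n/2$. For
$r\ge3$ we have located it only between $n/4$ and $5n/11$. The same two constants
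account for the gap in Theorem~\ref{t:volume}. We do not know whether the ratio
in that theorem converges.

Corollary~\ref{c:hyper} prescribes independence only for sets of size at most
$r$, and some such restriction is necessary. If $t-1$ mutually independent
strings each share $\alpha$ bits with one further string, then repeated use
of~(\ref{e:sub}) gives $\alpha\le n/(t-1)+O(\log n)$.

Our strings and secrets have length at least doubly exponential in $t$. It would
be interesting to know whether a dependency of $\Omega(n)$, with an absolute
constant, can be prescribed already for $n=2^{O(t)}$.

\appendix
\section{Proofs of two standard lemmas}

\noindent\emph{Proof of Lemma~\ref{l:transfer}.}
Suppose that the maps of system $j$ take values in $\F_j^{m_j}$, and put
\[
k_j=\max\left(0,\left\lfloor\frac{\beta_j-1}{m_j\log|\F_j|}\right\rfloor\right).
\]
Apply system $j$ to $k_j$ independent uniform inputs. Encode the $k_j$ outputs of
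its $i$-th map in $\lceil k_jm_j\log|\F_j|\rceil\le\beta_j$ bits. Let $x_i$ be the
concatenation of these codes over $j$, padded with zeros to length $n$.

By linearity, $x_S$ is uniform on a set $Y_S$ with $\log|Y_S|=f(S)\pm O(1)$. This
set is computable from $n,k_1,\ldots,k_J$, so $C(x_S)\le f(S)+O(\log n)$. The
probability that $C(x_S)<\log|Y_S|-t-2$ is at most $2^{-t-1}$. Hence at least
half of the tuples in $Y_{[t]}$ satisfy all the required estimates.~\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{l:quantile}.}
Let $\xi$ have the given density, and let $u$ and $u+w$ be the two quantiles. The
function $y\mapsto\Pr[\xi\ge y]$ is log-concave and takes the values $1-\theta$
and $\theta$ at these points. So, for every integer $k\ge0$,
\[
\Pr[\xi\ge u+(k+1)w]\le\theta\left(\frac\theta{1-\theta}\right)^k\le\theta2^{-k}.
\]
Similarly $\Pr[\xi<u-kw]\le\theta2^{-k}$. The integer
$Z=\lfloor(\xi-u)/w\rfloor$ therefore has $\E|Z|\le4\theta$. Comparing its law
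with the distribution $\frac{1-\theta}{1+\theta}\theta^{|z|}$ on the integers, we
see that its entropy is at most
\[
g(\theta)=\ln\frac{1+\theta}{1-\theta}+4\theta\ln\frac1\theta .
\]
Given $Z$, the variable $\xi$ lies in an interval of length $w$. Its differential
entropy is thus at most $g(\theta)+\ln w$.~\qed

\end{document}
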